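# When Weak Consistency Implies Strategyproofness in Multi-Item Exchange: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exchange markets in which each agent is satisfied by any one of her target bundles, and trade is limited to a fixed set of allocations that includes no trade. Aziz (2019) states that every weakly consistent and strongly individually rational mechanism is strategyproof. We show that this statement is false as written, and we prove a corrected version in a few lines. Under the same hypotheses, a misreport can succeed only if it declares the agent's truthful outcome acceptable and produces a Pareto improvement. Strategyproofness therefore holds if the mechanism is constrained Pareto optimal, or if reported demands cannot be met without giving up an item. We also prove, with neither proviso, that strongly individually rational mechanisms are strategyproof if they are consistent or are constrained priority mechanisms.

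## 1 Introduction

Kidney exchange, lung exchange and many forms of barter have a common structure. Each participant brings some items and hopes to leave with one of several target bundles. The organizer must respect constraints such as a bound on the length of exchange cycles. The organizer also depends on the participants to disclose what they own and what they need, so it is useful to have a general test for strategyproofness.

Aziz (2019) proposed such a test, called *weak consistency*. His main theorem (Theorem 1 there) asserts that weak consistency and strong individual rationality (S-IR) together imply strategyproofness. The proof shrinks a profitable misreport to a single bundle, expands it to the true report, and examines three cases.

Our main contribution is a shorter argument. We let the mechanism choose once from the *union* of the allocations available under the true and the false report. Weak consistency then forces both actual outcomes to be equivalent to this choice. There is one auxiliary instance, no reduction to a special misreport, and no case analysis.

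We do not prove the theorem exactly as printed, because it is false: Section 6 gives a counterexample with two agents and two items. Our Theorem 1 keeps the original hypotheses and shows that only one kind of manipulation can survive. The original conclusion follows under either of two conditions:

- reported demands cannot be met without giving up an item, as in kidney exchange among incompatible pairs;
- the mechanism is constrained Pareto optimal, in which case reports are unrestricted.

We also show that the main applications of the theorem, to the constrained priority mechanisms, hold as Aziz stated them. Throughout, a feasibility constraint is a fixed set of allocations, and withheld items remain with their owners.

## 2 Related Work

Roth et al. (2005) established the strategyproofness of priority mechanisms for pairwise kidney exchange. Hatfield (2005) extended this to general constraints and to all *consistent* mechanisms, which keep their choice when other allocations are removed. Luo and Tang (2015) treated lung exchange. The closest work is Aziz (2019), from which we take the model, the notion of weak consistency and the mechanisms of Section 5. Aziz describes his proof as following Hatfield's. We refer throughout to the arXiv text of his paper and have not compared it with the later journal version.

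Comparing two choices through the union of their menus is a standard device in revealed preference theory (see, e.g., Arrow, 1959; Sen, 1971). Our addition is to take the union of the two reported demand sets as well. Both outcomes are then measured by one indifference relation, which is what weak consistency needs.

The argument of Section 5 uses the familiar idea that optimizing a fixed order discourages misreports. That idea underlies the priority mechanisms above and the tie-breaking rules of Dughmi and Ghosh (2010) and Oren and Roth (2021). Our proofs do not rely on any cited result.

## 3 Model and Concepts

Fix a set $N=\{1,\dots,n\}$ of agents and a finite set $O$ of items. Agent $i$ owns $\omega_i$, and the sets $\omega_i$ partition $O$. An *allocation* $x=(x_1,\dots,x_n)$ consists of pairwise disjoint subsets of $O$. In $x$, agent $i$ *gives up* the items $\omega_i\setminus x_i$.

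An *instance* $I=(e,D)$ lists a report for each agent $i$: a declared endowment $e_i\subseteq\omega_i$ and a demand set $D_i\subseteq 2^O$. We write $I'\le I$ if $e_i'\subseteq e_i$ and $D_i'\subseteq D_i$ for all $i$.

Allocation $x$ *satisfies* $i$ in $I$ if $x_i$ contains a member of $D_i$. We set $u_i^I(x)=1$ in that case and $u_i^I(x)=0$ otherwise. We write $x\sim_I y$ if the vectors $u^I(x)$ and $u^I(y)$ are equal. We say that $y$ *Pareto dominates* $x$ in $I$ if $u^I(y)\ge u^I(x)$ coordinatewise and the two vectors differ.

**Feasibility.** The constraints are given by an arbitrary set $R$ of allocations with $\omega\in R$. An allocation is *feasible* for $I$ if it lies in $R$ and agents give up only declared items. It is *S-IR* if each agent $i$ is satisfied or has $x_i\supseteq e_i$. Let $\rho(I)$ be the set of feasible S-IR allocations. Thus an allocation in $R$ belongs to $\rho(I)$ exactly when

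> each agent $i$ either gives up nothing, or is satisfied in $I$ and gives up only items of $e_i$.

In particular $\omega\in\rho(I)$, and

$$I'\le I\quad\Longrightarrow\quad\rho(I')\subseteq\rho(I).\tag{1}$$

Aziz does not specify how feasibility depends on the reports. The convention above makes explicit what his proof uses: enlarging a report only adds allocations, and an agent's report has no bearing on allocations in which she does not trade. Some convention is needed, since otherwise the constraints themselves could reward a lie.

**Mechanisms.** An *S-IR mechanism* $M$ selects an allocation $M(I,Y)\in Y$ for each instance $I$ and each nonempty *menu* $Y\subseteq\rho(I)$. Its outcome is $M(I)=M(I,\rho(I))$. It is *constrained Pareto optimal* if, for every $I$, no member of $\rho(I)$ Pareto dominates $M(I)$ in $I$.

Let $I'$ arise from $I$ when one agent $i$ replaces $(e_i,D_i)$ by $(e_i',D_i')$, where $e_i'\subseteq e_i$ and $D_i'$ is arbitrary. Put $x=M(I)$ and $x'=M(I')$. This change is a *manipulation* if

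$$u_i^I(x)=0\qquad\text{and}\qquad u_i^I(x')=1.$$

A mechanism is *strategyproof* if it admits no manipulation. We use the symbols $i,I,I',x,x'$ in this sense whenever we discuss a manipulation.

## 4 When weak consistency implies strategyproofness

We begin with Aziz's definition. A mechanism $M$ is *weakly consistent* if the following holds for all $I'\le I$ and all menus $Y'\subseteq Y\subseteq\rho(I)$ with $Y'\subseteq\rho(I')$:

> if $Y'$ contains an allocation $y\sim_I M(I,Y)$, then $M(I',Y')\sim_I M(I,Y)$.

As in the original, both indifferences refer to the larger instance $I$.

**Lemma 1.** *In any manipulation of an S-IR mechanism, agent $i$ gives up nothing in $x$, and both $x$ and $x'$ lie in $\rho(I)\cap\rho(I')$.*

*Proof.* Since $x\in\rho(I)$ does not satisfy $i$, she gives up nothing in $x$. This is permitted under any report, so $x\in\rho(I')$. In $x'$ she is satisfied according to $I$ and gives up only items of $e_i'\subseteq e_i$, so $x'\in\rho(I)$. The conditions on the other agents are the same in both instances. ∎

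**Theorem 1.** *A weakly consistent S-IR mechanism admits no manipulation, except possibly one with both of the following properties:*

*(i) the truthful outcome $x$, in which $i$ gives up nothing, satisfies her false demand set $D_i'$;*

*(ii) $x'$ lies in $\rho(I)$ and Pareto dominates $x$ in $I$.*

*Proof.* Consider a manipulation, and let $J$ be $I$ with $D_i$ replaced by $D_i\cup D_i'$. Then $I,I'\le J$, so by (1) we may define

$$z=M\big(J,\ \rho(I)\cup\rho(I')\big).$$

By weak consistency, if $\rho(I)$ contains an allocation $\sim_J z$, then $x\sim_J z$. The same holds for $\rho(I')$ and $x'$. One of these two menus contains $z$ itself, so one of $x,x'$ is $\sim_J z$. By Lemma 1 that outcome lies in both menus, so both outcomes are $\sim_J z$. Hence

$$x\sim_J x'.$$

For agent $i$, this says that $x_i$, like $x_i'$, contains a member of $D_i\cup D_i'$. It contains no member of $D_i$, which gives (i). For every other agent, it says that she is indifferent between $x$ and $x'$, which with Lemma 1 gives (ii). ∎

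By (i), an agent never gains merely by withholding items or deleting demands. To exclude all manipulations, say that a demand set of agent $i$ *requires trade* if she gives up some item in every allocation in $R$ that satisfies it.

**Corollary 1.** *A weakly consistent S-IR mechanism is strategyproof if either of the following holds:*

*(a) agents can report only demand sets that require trade;*

*(b) the mechanism is constrained Pareto optimal.*

*Proof.* Condition (a) excludes (i), and condition (b) excludes (ii). ∎

A union of demand sets that require trade also requires trade. So under (a), the mechanism need only be defined and weakly consistent on such reports. Condition (a) holds in kidney exchange among incompatible pairs, where an agent holds at most one item and demands an item other than her own. It holds in lung exchange when an agent holds at most two items and demands a pair other than her own. The condition is used only for the deviating agent, so the others may be altruistic donors.

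**Remark 1.** The proof of Theorem 1 uses $\rho$ only through (1) and Lemma 1. It therefore covers any report-dependent constraints with these two properties. It is also unchanged if S-IR is left out of $\rho(I)$ and required only of the outcome $M(I)$, or if withheld items are disregarded when satisfaction is evaluated.

The same argument gives the multi-item form of Hatfield's theorem, with no exception. Call $M$ *consistent* if $M(I,Y)\in Y'$ implies $M(I',Y')=M(I,Y)$, for all $I,I',Y,Y'$ as in the definition of weak consistency.

**Theorem 2.** *Every consistent S-IR mechanism is strategyproof.*

*Proof.* Given a manipulation, define $z$ as above. It lies in $\rho(I)$ or $\rho(I')$, so it equals $x$ or $x'$. By Lemma 1 it then lies in both menus, so it equals both. This contradicts $x\ne x'$. ∎

## 5 Constrained Priority Mechanisms

We next turn to the two mechanisms to which Aziz applies his theorem. Fix an ordering $\pi$ of the agents. Over $y\in\rho(I)$, the *constrained priority* mechanism (CP) lexicographically maximizes

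$$\big(u^I_{\pi(1)}(y),\dots,u^I_{\pi(n)}(y)\big).$$

The *constrained utilitarian priority* mechanism (CUP) first maximizes the number of satisfied agents and then applies the same criterion. Remaining ties are broken arbitrarily.

Each mechanism thus maximizes $u^I(y)$ with respect to a fixed linear order $\preceq$ on $\{0,1\}^N$, in which changing a $0$ to a $1$ moves a vector up. This is all we need to recover Theorems 2–4 of Aziz (2019).

**Theorem 3.** *For every $R$ containing $\omega$ and every $\pi$, the S-IR mechanisms CP and CUP are constrained Pareto optimal and strategyproof.*

*Proof.* A Pareto improvement moves the utility vector up in $\preceq$, which gives constrained Pareto optimality. In a manipulation we would have

$$u^I(x)\preceq u^{I'}(x)\preceq u^{I'}(x')\preceq u^I(x')\preceq u^I(x).$$

The first and third comparisons can involve a change only in coordinate $i$, and they hold because $u_i^I(x)=0$ and $u_i^I(x')=1$. The second and fourth hold by Lemma 1 and the optimality of $x'$ and $x$. Hence $u^I(x)=u^I(x')$, a contradiction. ∎

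**Remark 2.** A direct proof is needed because, contrary to Lemma 1 of Aziz (2019), CP and CUP can fail weak consistency when reports are unrestricted. Let agents $1,2,3$, in this priority order, own and declare $a,b,c$. Let $R$ consist of $\omega$, the swap $s$ between 1 and 2, and the swap $t$ between 2 and 3. In the instance $I$ with

$$D_1=\{\{a\},\{b\}\},\qquad D_2=\{\{a\},\{c\}\},\qquad D_3=\{\{b\}\},$$

both mechanisms choose $t$. If $\{a\}$ is deleted from $D_1$, then $t$ is still available, but both choose $s\not\sim_I t$.

## 6 Counterexamples

We now show that the exception in Theorem 1 cannot be removed.

**Theorem 4.** *There is a weakly consistent S-IR mechanism that is not strategyproof, even for two agents who own one item each.*

*Proof.* Let $\omega=(\{a\},\{b\})$, $s=(\{b\},\{a\})$ and $R=\{\omega,s\}$. The only menu that offers a choice is $R$. Set $M(I,R)=s$ if both allocations satisfy both agents in $I$, and $M(I,R)=\omega$ otherwise.

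Weak consistency is automatic when $Y'$ is a singleton, so let $Y'=Y=R$ and $I'\le I$. If $M(I,R)=s$, then $\omega\sim_I s$ and the condition holds. If $M(I,R)=\omega$, then some allocation fails to satisfy some agent in $I$. It also fails in $I'$, so $M(I',R)=\omega$.

Now let both items be declared, with $D_1=\{\{b\}\}$ and $D_2=\{\{a\},\{b\}\}$. The outcome is $\omega$, which does not satisfy agent 1. If she reports $\{\{a\},\{b\}\}$ instead, the outcome is $s$, which does. ∎

The example locates the gap in the original proof. That proof claims that an agent who obtains a bundle by lying still obtains it after reporting only that bundle. Weak consistency promises only an outcome that is equivalent *according to the lie*. Here that outcome is the agent's endowment.

Aziz also suggests viewing a mechanism as a function of the menu alone. Requiring this does not restore the statement.

**Example 1.** Let $R$ consist of

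$$\omega=(\{a\},\{b\},\{c\}),\qquad s=(\{b\},\{a\},\{c\}),\qquad g=(\emptyset,\emptyset,\{a,b,c\}).$$

Let $M$ choose $s$ from $R$. From any smaller menu, let it choose the first available allocation in the order $\omega,s,g$.

Weak consistency is automatic if $Y'=Y$ or $|Y'|=1$. Otherwise $Y=R$ and $|Y'|=2$, so both choices lie in $\{\omega,s\}$. Since $g\in\rho(I)$, agents 1 and 2 are satisfied by every bundle. Agent 3 has the same bundle in $\omega$ and $s$. Hence $\omega\sim_I s$, and $M$ is weakly consistent.

Let all items be declared, with $D_1=\{\{b\}\}$ and $D_2=D_3=\{\emptyset\}$. The menu is $\{\omega,s\}$ and the outcome is $\omega$. If agent 1 poses as an altruist by reporting $\{\emptyset\}$, the menu becomes $R$ and she receives $b$.

## 7 Conclusions

A single choice from the union of two menus shows that a weakly consistent S-IR mechanism treats the truthful and the manipulated outcome as equivalent under the merged demands. This yields strategyproofness when reported demands require trade or when the mechanism is constrained Pareto optimal. With neither condition, strategyproofness can fail. Consistent S-IR mechanisms, and the S-IR mechanisms CP and CUP, are strategyproof with no restriction on demands.
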